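# Event-Triggered Model Predictive Control with a Hard Update Budget and Hindsight Error Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Shi, Jones, and Malikopoulos showed that an adaptive threshold can hold event-triggered model predictive control (MPC) to a prescribed average update period when the trigger statistic is bounded. A periodic clock meets the same specification, so their theorem leaves open whether the updates are well placed. We give a trigger that keeps their three budget guarantees, with a user-chosen slack and no bound on the statistic, and that also competes with schedules chosen in hindsight. The comparison covers Lipschitz plants, every disturbance sequence, and a prescribed range of error levels. The competing schedules may have the same update rate, but their burst allowance must be below the slack. From a zero-debt start, the trigger's peak error is within a constant factor of theirs. If they update at least twice per plan length, or have a strictly lower rate, a similar comparison holds for the number of large errors. A slack of order $\log R$ suffices for a range of ratio $R$. On scalar plants, against schedules that can bunch their updates, every causal trigger needs order $\log R$, while the earlier rule needs order $R$.

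## I. Introduction

### A. Background

An MPC plan loses accuracy as disturbances accumulate or the task changes. Recomputing it costs solver time and, in a robot team, communication. Event-triggered control aims to spend these resources when the plan has become inaccurate [2]. Under a fixed update budget, a trigger must therefore do two things: use the permitted number of updates, and use them at good times. The second task is harder, because an update spent on a moderate error is no longer available when a large one arrives.

### B. Related Work

*1) Update budgets in event-triggered control:* The closest work is that of Zhu et al. [1]. Their rule adds to the threshold a multiple of the difference between the target period and the last interval. For a bounded statistic, they prove that the average period converges to the target, and that it stays on a chosen side of the target under suitable initializations. They assess the quality of the update times by simulation.

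Earlier MPC designs obtain an average rate from a disturbance distribution [3], [4]. Rollout methods guarantee performance relative to periodic control [5], [6], and token-bucket constraints have been built into MPC [7]. Our comparison is with schedules that know the entire disturbance sequence.

*2) Online thresholds and competitive analysis:* The recursion in [1] has the form used in online conformal prediction [8], [9], where saturating the threshold is a known way to handle unbounded scores [9]. Recent work quantifies the cost of hard coverage constraints [10], [11], and bounds regret against fixed decisions [12] or paced experts [13]. In our problem, each decision also resets the statistic and so changes the later observations. Online tracking has such resets, and has been studied with a fixed error tolerance [14] or a price per update [15].

Several of our tools are borrowed. Exponential pricing of a scarce resource comes from online routing and knapsack problems [16], [17], as does the use of geometrically increasing inputs in lower bounds. Giving the online player extra capacity, and charging its phases to offline actions, goes back to [18]. The burst constraint is that of [19]. A threshold exponential in a token-bucket level is used to trigger camera frames in [20]. Remark 1 shows why such a threshold alone does not give our cumulative guarantee.

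### C. Contributions and Organization

We combine an exponential threshold with a one-number memory of the error already tolerated in the current cycle. The results are as follows.

1. The three budget guarantees of [1] hold with any slack $B\ge1$ and without a bound on the statistic. This part is elementary.
2. Under a comparison inequality that holds for Lipschitz plants, the trigger competes with hindsight schedules of limited burstiness over a prescribed range of levels. The peak guarantee needs a zero-debt start. The cumulative guarantee allows any start, but needs a competitor with a lower rate or with intervals of at most half the plan length.
3. On scalar plants, we prove a logarithmic lower bound on the slack of every causal trigger and a linear one for the rule of [1]. For one plant and suitable burst allowances, our slack is optimal up to an additive term independent of the range. We also show that the restriction on the competitor in item 2 cannot be dropped.

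Section II defines the aims, and Section III gives the trigger and the main theorem. Section IV contains the lower bounds, Section V treats coverage control, and Section VI concludes.

## II. Preliminaries and Problem Formulation

The plant is
$$x_{k+1}=f(x_k,u_k)+w_k, \tag{1}$$
with no bound or distribution assumed for $w_k$. Plans are computed at event times $0=k_0<k_1<\cdots$ and executed in between. The intervals $\Delta_{i+1}=k_{i+1}-k_i$ may not exceed the usable plan length $N$, called $N_{\max}$ in [1]. The target period satisfies $1\le\alpha\le N$.

*Cycle* $i$ is the set of instants $(k_i,k_{i+1}]$. During it, the trigger observes a statistic $e_i(k)\in[0,\infty)$, with $e_i(k_i)=0$. The main example is the prediction error $\|x_k-\hat x(k\mid k_i)\|$, where $\hat x$ starts at $x_{k_i}$ and follows (1) with the applied inputs and $w=0$.

The *residual* is the value of the statistic under which $u_k$ is applied:
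$$r_k=e_i(k),\qquad k_i\le k<k_{i+1}.$$
It is zero at events. We count exceedances by
$$X_T(\lambda)=\#\{1\le k\le T:r_k>\lambda\}.$$

The budget aims of [1] are:

- **Aim 1:** $k_i/i\to\alpha$.
- **Aim 2:** $k_i/i\ge\alpha$ for all $i\ge1$.
- **Aim 3:** $k_i/i\le\alpha$ for all $i\ge1$.

A schedule has *slack* $B$ if
$$|k_j-k_i-\alpha(j-i)|\le B\qquad\text{for all }0\le i\le j. \tag{2}$$

The *additive rule* of [1] triggers when $e_i(k)>\varepsilon_i$ or $k-k_i=N$, and then sets
$$\varepsilon_{i+1}=\varepsilon_i+\eta'(\alpha-\Delta_{i+1}),\qquad\eta'>0. \tag{3}$$
For a statistic bounded by $\varepsilon_{\max}$ and an initial threshold in the invariant interval of [1], it has slack $\varepsilon_{\max}/\eta'+N-1$.

To judge the placement of updates, fix $\alpha^*\ge\alpha$, $\beta\ge0$, and an integer $H\le N$. A *benchmark* is a second run under the same disturbances and exogenous signals, with an event at time $0$, intervals at most $H$, and
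$$\#\{\text{events in }(s,t]\}\le\frac{t-s+\beta}{\alpha^*}\qquad\text{for all integers }0\le s<t. \tag{4}$$
Its event times and plans may be chosen with full knowledge of the future. A star marks its quantities. For example, every schedule with slack $b$ satisfies (4) with $\alpha^*=\alpha$ and $\beta=b+\alpha-1$.

Given a factor $c$ and a range $0<\lambda_{\min}\le\lambda_{\max}$, we add two aims. Each must hold for all disturbances, all benchmarks, all $T$, and all $\lambda\in[\lambda_{\min},\lambda_{\max}]$.

- **Aim 4 (peak):** if $X_T^*(\lambda)=0$, then $X_T(c\lambda)=0$.
- **Aim 5 (cumulative):** $X_T(c\lambda)\le C\,X_T^*(\lambda)+C_0$, for fixed finite $C$ and $C_0$.

Aim 4 says that
$$\max_{k\le T}r_k\le c\max\Big\{\lambda_{\min},\ \max_{k\le T}r_k^*\Big\}$$
whenever the benchmark's peak is at most $\lambda_{\max}$. We write $R=\lambda_{\max}/\lambda_{\min}$.

## III. Debt-Based Event-Triggered MPC

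### A. Threshold adaptation and implementation

Choose $B\ge1$ and an initial *debt* $z_0\in[0,B]$. In cycle $i$, the debt that an update at time $k$ would leave is
$$Z_k=z_i+\alpha-(k-k_i), \tag{5}$$
and we set $z_{i+1}=Z_{k_{i+1}}$. For $\varepsilon,\eta>0$, define the nondecreasing map
$$\theta(z)=\begin{cases}\varepsilon\exp(\eta(z-1)),&z\le B,\\ \infty,&z>B.\end{cases} \tag{6}$$
The trigger also keeps a memory $m$ of an error that it has tolerated in the current cycle. A later error must exceed $gm$ to cause a crossing, where $g\ge1$ is a design gain.

**Algorithm 1** (Debt-based event-triggered MPC)

*Parameters:* $\alpha,N,B,z_0,\varepsilon,\eta,g$. Start with $i=0$ and $k_0=0$.

1. Compute a plan at $k_i$. Set $m=0$ and $k=k_i$.
2. Apply the planned input and increase $k$ by one. Evaluate $e_i(k)$ and $Z_k$.
3. If
$$e_i(k)>\max\{\theta(Z_k),gm\}\quad\text{or}\quad Z_k<1\quad\text{or}\quad k-k_i=N, \tag{7}$$
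set $k_{i+1}=k$ and $z_{i+1}=Z_k$, increase $i$ by one, and go to step 1.
4. Otherwise, replace $m$ by $\max\{m,e_i(k)\}$ if $m\le\theta(Z_k)$, and leave it unchanged if not. Go to step 2.

**Remark 1** (Purpose of the memory). Take $x_{k+1}=x_k+u_k+w_k$, an integer $\alpha$ with $2\le\alpha<N$, and $z_0=B$. Let $w_k=h>\theta(B)$ when $\alpha$ divides $k$, and $w_k=0$ otherwise. Updating at $1,\alpha+1,2\alpha+1,\dots$ gives zero residual. With $m$ held at zero, the trigger instead updates at $\alpha,2\alpha,\dots$ and carries the residual $h$ on $\alpha-1$ samples of every cycle, forever. Algorithm 1 with $g=1.7$ waits once, until $\alpha+1$, and has zero residual from then on.

### B. Assumptions and main theorem

**Assumption 1.** A plan of length at least $N$ is available at every event.

As in [1], feasibility and stability are left to the inner MPC. The next assumption is used only for Aims 4 and 5. It places no bound on the statistic, and Section III-C verifies it.

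**Assumption 2.** There are $G\ge0$ and $\kappa\ge1$ such that, whenever $k_i\le t<k\le k_{i+1}$ and the benchmark has no event in $(t,k]$,
$$e_i(k)\le G\,e_i(t)+\kappa\max_{t\le j\le k}r_j^*. \tag{8}$$

For $\beta\le B-1$, put
$$c=g^2\kappa\exp(\eta\beta),\qquad\lambda_{\min}=\frac{\varepsilon}{\kappa},\qquad\lambda_{\max}=\lambda_{\min}\exp\big(\eta(B-1-\beta)\big). \tag{9}$$

**Theorem 1** (Budget and hindsight guarantees). *Let Assumption 1 hold.*

1. *For every statistic, Algorithm 1 has $z_i\in[0,B]$ and slack $B$. It achieves Aim 1 for every $z_0$, Aim 2 if $z_0=B$, and Aim 3 if $z_0=0$.*

*Suppose also that Assumption 2 holds and $\beta\le B-1$. With the constants (9):*

2. *Aim 4 holds if $z_0=0$. Here $\alpha^*=\alpha$ and $H=N$ are allowed.*
3. *Aim 5 holds for every $z_0$, with $C_0=C\lceil z_0/\alpha\rceil$, in each of these cases:*
   - *(a) $H\le N/2$ and $g(g-G)\ge1$, with $C=2N$;*
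   - *(b) $\alpha^*>\alpha$, with $C=2N+2\alpha\alpha^*/(\alpha^*-\alpha)$.*

*Proof.* *Part 1: confine the debt.* Suppose $z_i\in[0,B]$. The first value of $Z_k$ in cycle $i$ is $z_i+\alpha-1\ge0$. It falls by one per sample, and the cycle ends no later than the first value below $1$. Hence $z_{i+1}\ge0$.

Each condition in (7) gives $z_{i+1}\le B$. The first requires a finite threshold, the second gives $z_{i+1}<1\le B$, and the third gives $z_{i+1}=z_i+\alpha-N\le z_i$. By induction, all debts lie in $[0,B]$.

Summing (5) gives
$$z_j-z_i=\alpha(j-i)-(k_j-k_i). \tag{10}$$
This proves (2) and Aim 1. Since $k_j-\alpha j=z_0-z_j$, it also gives Aims 2 and 3 for the stated initializations.

*Part 2: charge cycles to the benchmark.* Fix $T$, a benchmark, and $\lambda\in[\lambda_{\min},\lambda_{\max}]$. Let $\zeta=1+\eta^{-1}\ln(\lambda/\lambda_{\min})$. Then
$$1\le\zeta\le B-\beta,\qquad\theta(\zeta)=\kappa\lambda,\qquad\theta(\zeta+\beta)=c\lambda/g^2. \tag{11}$$

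Call an instant $j\ge1$ a *mark* if it is a benchmark event or if $\max\{r_{j-1}^*,r_j^*\}>\lambda$. A mark that is not a benchmark event is an *error mark*. There are at most $2X_T^*(\lambda)$ error marks in $[1,T]$. By (8), for $k_i\le t<k\le k_{i+1}$,
$$e_i(k)>G\,e_i(t)+\kappa\lambda\quad\Longrightarrow\quad(t,k]\text{ contains a mark}. \tag{12}$$

Call cycle $i$ *high* if $z_{i+1}\ge\zeta$. Call it *bad* if it contains some $k\le T$ with $r_k>c\lambda$. We establish three facts.

**F1.** *Every high cycle contains a mark.*

Since $\zeta\ge1$, the cycle does not end through $Z_k<1$. If it has length $N$, it contains a benchmark event because $H\le N$. Otherwise $e_i(k_{i+1})>\theta(z_{i+1})\ge\kappa\lambda$, and (12) applies with $t=k_i$.

**F2.** *Every bad cycle $i$ contains an instant $t\le T$, with $t<k_{i+1}$, at which the memory is set to $e_i(t)$ and*
$$e_i(t)>g\kappa\lambda,\qquad Z_t>\zeta+\beta. \tag{13}$$
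*In particular, $(k_i,t]$ contains a mark.*

Take $k\le T$ in the cycle with $r_k>c\lambda$. This instant is not an event. Let $m$ be the memory after step 4 at time $k$. If the test in step 4 succeeded, then $e_i(k)\le m$. If it failed, then $\theta(Z_k)<m$, and the failure of (7) gives $e_i(k)\le gm$. In both cases $m>c\lambda/g\ge g\kappa\lambda$.

Let $t\le k$ be the instant at which the memory rose to this value, and let $m^-$ be its previous value. Then $m^-\le\theta(Z_t)$. Since $t$ is not an event,
$$c\lambda/g<m=e_i(t)\le\max\{\theta(Z_t),gm^-\}\le g\,\theta(Z_t).$$
Now (11) and the monotonicity of $\theta$ give $Z_t>\zeta+\beta$. The mark in $(k_i,t]$ comes from (12).

**F3.** *In case (a), a cycle that is both high and bad contains two marks.*

If its length is $N\ge2H$, it contains two benchmark events. Otherwise it ends by a crossing. Take $t$ from F2. The memory does not decrease within a cycle, so
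$$e_i(k_{i+1})>g\,e_i(t)\ge G\,e_i(t)+g(g-G)\kappa\lambda\ge G\,e_i(t)+\kappa\lambda.$$
Thus $(t,k_{i+1}]$ contains a mark, in addition to the one in $(k_i,t]$.

*Part 3: count the marks.* Split the sequence of cycles into groups by cutting after each cycle that is not high. Consider a group with $\nu\ge1$ bad cycles. Let $p$ be its first cycle, $q$ its last bad cycle, and $t$ the instant given by F2 in cycle $q$. Cycles $p,\dots,q-1$ are high, and either $p=0$ or $z_p<\zeta$.

Put $M=q-p+1$ and $\ell=t-k_p$. Put $\delta=\lceil z_0/\alpha\rceil$ if $p=0$, and $\delta=0$ otherwise. By (5), (10), and (13),
$$z_p+\alpha M-\ell=Z_t>\zeta+\beta.$$
Since $z_p-\zeta\le\alpha\delta$, it follows that
$$\frac{\ell+\beta}{\alpha}<M+\delta. \tag{14}$$

Let $E$ and $F$ be the numbers of benchmark events and error marks in $(k_p,t]$. By (4), (14), and integrality, $E\le M+\delta-1$. By F1 and F2, $E+F\ge M$. Therefore
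$$F+\delta\ge1. \tag{15}$$
The intervals $(k_p,t]$ of different groups are disjoint and lie in $[1,T]$. Summing over the groups that contain a bad cycle gives
$$\sum(F+\delta)\le2X_T^*(\lambda)+\lceil z_0/\alpha\rceil. \tag{16}$$
If $z_0=0$ and $X_T^*(\lambda)=0$, then (15) and (16) show that no cycle is bad. This proves Aim 4.

*Case (a).* By F3, each of the $\nu-1$ bad cycles before $q$ contributes a second mark. Hence $E+F\ge M+\nu-1$, and so $F+\delta\ge\nu$. The group contributes at most $N\nu\le N(F+\delta)$ to $X_T(c\lambda)$. Aim 5 follows from (16).

*Case (b).* Let $D=\alpha\alpha^*/(\alpha^*-\alpha)$. By (4) and (14),
$$F+\delta\ge M+\delta-E>(\ell+\beta)\Big(\frac1\alpha-\frac1{\alpha^*}\Big)\ge\frac{\ell}{D}.$$
The group's exceedances up to time $T$ lie in $(k_p,k_{q+1})$, so there are at most $\ell+N$ of them. With (15), this is at most $(D+N)(F+\delta)$. Aim 5 again follows from (16). ∎

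**Remark 2** (Choosing the parameters). Given $\beta>0$, a range of levels, and any $c>g^2\kappa$, solving (9) gives $\varepsilon=\kappa\lambda_{\min}$, $\eta=\beta^{-1}\ln(c/(g^2\kappa))$, and
$$B=1+\beta+\frac{\beta\ln R}{\ln\big(c/(g^2\kappa)\big)}. \tag{17}$$
For statements 2 and 3(b) one may take $g=1$, so every factor $c>\kappa$ is attainable. The algorithm itself does not use $\beta$, $\alpha^*$, or $H$. A single run therefore satisfies the theorem for all admissible values of these quantities.

Because Aim 5 holds at all levels in the range, it also controls average costs. Write $\|r\|_{p,T}=(T^{-1}\sum_{k=1}^Tr_k^p)^{1/p}$.

**Corollary 1** (Average errors). *Under the hypotheses of statement 3, suppose that $r_k^*\le\lambda_{\max}$ for all $k$. Then, for every $1\le p<\infty$,*
$$\|r\|_{p,T}\le c\big(C^{1/p}\|r^*\|_{p,T}+\lambda_{\min}\big)+O(T^{-1/p}).$$
*The constant in the last term depends on the run, and it is zero if $z_0=0$.*

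*Proof.* By Aim 5 at $\lambda_{\max}$, at most $C_0$ residuals ever exceed $c\lambda_{\max}$. Thus $\bar r=\sup_kr_k$ is finite, and the inequality in Aim 5 extends to all $\lambda\ge\lambda_{\min}$. For $v_k=\max\{r_k/c-\lambda_{\min},0\}$,
$$\sum_{k=1}^Tv_k^p=\int_0^{\bar r/c}ps^{p-1}X_T\big(c(\lambda_{\min}+s)\big)\,ds\le C\sum_{k=1}^T(r_k^*)^p+C_0(\bar r/c)^p.$$
Apply Minkowski's inequality to $r_k\le c(v_k+\lambda_{\min})$. ∎

### C. Computing the comparison constants

Call $f$ *$L$-Lipschitz* if $\|f(x,u)-f(y,u)\|\le L\|x-y\|$ for all admissible $u$, on a set containing the real and nominal trajectories of both runs. In that case the prediction error is at most the *error radius*
$$\sum_{j=k_i}^{k-1}L^{k-1-j}\|w_j\|. \tag{18}$$
This is the bound of [1, Lemma 1] with the realized disturbances in place of their worst case. It can serve as a statistic, since $w_j=x_{j+1}-f(x_j,u_j)$ is known at time $j+1$.

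**Lemma 1** (Comparison constants). *Assumption 2 holds in each of the following settings.*

| | Statistic | $G$ | $\kappa$ |
|---|---|---|---|
| (i) | Prediction error, $f$ $L$-Lipschitz | $\max_{1\le j\le N}L^j$ | $(1+L)\sum_{j=0}^{N-1}L^j$ |
| (ii) | Error radius (18) | $\max_{1\le j\le N}L^j$ | $1$ |
| (iii) | Prediction error, $f(x,u)=Ax+f_0(u)$ | $\max_{1\le j\le N}\Vert A^j\Vert$ | $1+G$ |
| (iv) | $d(y_k,y_{k_i})$, with $d$ a metric and $y$ exogenous | $1$ | $2$ |

*Proof.* Take $t<k$ as in Assumption 2, and let $\mu=\max_{t\le j\le k}r_j^*$. In (i) and (ii),
$$e_i(k)\le L^{k-t}e_i(t)+\sum_{j=t}^{k-1}L^{k-1-j}\|w_j\|.$$
In (i), the benchmark's predictor is not reset in $(t,k]$, so $\|w_j\|\le r_{j+1}^*+Lr_j^*\le(1+L)\mu$ for $t\le j<k$. In (ii), the displayed sum is part of the sum defining $r_k^*$, so it is at most $\mu$.

In (iii), let $v$ and $v^*$ be the error vectors of the two runs. Both $v_k-A^{k-t}v_t$ and $v_k^*-A^{k-t}v_t^*$ equal $\sum_{j=t}^{k-1}A^{k-1-j}w_j$. Equating them and taking norms gives (8).

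In (iv), the triangle inequality gives $e_i(k)\le e_i(t)+d(y_t,y_k)\le e_i(t)+r_t^*+r_k^*$. ∎

For the nonlinear example of [1], where $L=0.85$ and $N=15$, setting (i) gives $\kappa<11.3$. With the error radius as the statistic, Aim 4 is attainable with any factor $c>1$.

## IV. Case I: Scalar Plants and Lower Bounds

Consider
$$x_{k+1}=Ax_k+u_k+w_k,\qquad0\le A\le1, \tag{19}$$
with the prediction error as the statistic. Fix $\alpha>1$, $c>1$, and $R>1$.

A *causal trigger* decides whether $k$ is an event from the data up to time $k$, and keeps its intervals at most $N$. It may randomize. In that case its slack and Aim 4 are required almost surely, and Aim 5 in expectation.

In this section and in Appendix B, these properties are required only for disturbances with $|w_k|\le2c\lambda_{\max}$. The lower bounds therefore hold even under the boundedness assumption of [1]. A *pulse of size $h$ at $k$* means $|w_{k-1}|=h$, and the pulse is *served* if $k$ is an event.

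**Theorem 2** (Necessary slack). *For (19), let $\lceil\alpha^*\rceil+1\le H\le N$ and $n=\lfloor\beta/(\alpha^*-1)\rfloor\ge1$. Suppose a causal trigger has slack $B$ and achieves Aim 4 or Aim 5.*

1. *Then $B\ge(n\lceil\log_cR\rceil-1)(\alpha-1)$.*
2. *If the trigger is the additive rule (3), with any gain and any initial threshold, then $B\ge(n-1)(\alpha-1)R/c$.*

*Proof.* Lemma 2 in Appendix A gives an integer $P$ such that a benchmark can serve any family of bursts of $n$ consecutive pulses separated by at least $P$ samples.

*Part 1: arbitrary triggers.* Put $J=\lceil\log_cR\rceil$ and suppose $B<(nJ-1)(\alpha-1)$. By (2), the trigger cannot serve $nJ$ consecutive pulses. Since $c^{J-1}<R$, we may choose $\sigma\in(c,2c]$ with $\sigma^{J-1}\le R$. Set $h_j=\lambda_{\min}\sigma^j$, so that $h_0,\dots,h_{J-1}$ lie in the range of levels.

Divide time into episodes of length $P+N+nJ$. An episode of *type* $\tau\in\{1,\dots,J\}$ begins with $P+N$ undisturbed samples. Blocks $1,\dots,\tau$ follow without gaps, and the remaining samples are undisturbed. Block $j$ consists of $n$ pulses of size $h_j$, and signs alternate from each pulse to the next.

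Let the benchmark serve the last block of each episode. Its error in block $j<\tau$ is an alternating sum whose terms have nondecreasing magnitudes, the last being $h_j$. Its residual there is thus at most $h_j$, and its residual elsewhere is zero. In one episode it has at most $nJ$ exceedances of $h_{j-1}$, and none unless $\tau>j$.

The trigger enters the first block with zero error, because it updates during the undisturbed stretch. For each episode, let $\xi$ be the block in which it would first miss a pulse if that episode had type $J$. This index depends only on the trigger's random seed and the earlier episodes. By causality, the miss occurs whenever $\tau\ge\xi$, and it leaves the residual $h_\xi>ch_{\xi-1}$.

In the first episode, some $j$ has $\Pr(\xi=j)>0$. Taking $\tau=j$ violates Aim 4 at level $h_{j-1}$.

For Aim 5, we may assume $C\ge1$. Put $\pi=1/(2CnJ^2)$ and draw $K$ independent types with $\Pr(\tau\ge j)=\pi^{j-1}$ for $1\le j\le J$. For some $j$, the expected number of episodes with $\xi=j$ is at least $K/J$. In each episode, $\xi$ and $\tau$ are independent. At the end $T$ of episode $K$, we therefore have
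$$\mathbb EX_T(ch_{j-1})\ge\pi^{j-1}K/J,\qquad\mathbb EX_T^*(h_{j-1})\le nJ\pi^jK.$$
Averaging Aim 5 over the types gives $C_0\ge\pi^{J-1}K/(2J)$, which fails for large $K$.

*Part 2: the additive rule.* Suppose first that $\eta'(n-1)(\alpha-1)>c\lambda_{\min}$. Choose $h$ with
$$c\lambda_{\min}<h\le\min\{\eta'(n-1)(\alpha-1),\ 2c\lambda_{\max}\}.$$
A negative threshold rises by $\eta'(\alpha-1)$ per sample, so events that leave a nonnegative threshold keep recurring. After at least $P$ undisturbed samples, wait for such an event, and then apply $n$ consecutive pulses of size $h$. If the first $n-1$ are served, the threshold is at least $h$ and the last one is missed. Some pulse therefore leaves the residual $h$.

Repeating this construction gives infinitely many exceedances of $c\lambda_{\min}$, while a benchmark has zero residual. Both aims then fail. Hence
$$\eta'(n-1)(\alpha-1)\le c\lambda_{\min}. \tag{20}$$

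Now consider another disturbance sequence. Apply no disturbance until an event $i$ leaves $\varepsilon_i<0$, which happens because $N>\alpha$. Then apply consecutive pulses of size $\lambda_{\max}$. They are served until an event $j$ leaves $\varepsilon_j\ge\lambda_{\max}$. By (2) and (3),
$$B\ge(\varepsilon_j-\varepsilon_i)/\eta'\ge\lambda_{\max}/\eta'.$$
Combining this with (20) proves statement 2. ∎

For $A=0$, Lemma 1 gives $G=0$ and $\kappa=1$, and we may take $g=1$. Let $\alpha^*=\alpha$ and $\beta=n(\alpha-1)$. Under the hypotheses of Theorem 2, the infimum $B_{\rm opt}$ of the slacks compatible with Aim 4 satisfies
$$\beta\lceil\log_cR\rceil-(\alpha-1)\le B_{\rm opt}\le\beta\log_cR+\beta+1.$$
The same bounds hold for Aim 5 when $H\le N/2$. Algorithm 1 attains the upper bound, so its slack is within $\beta+\alpha$ of optimal for every $c$ and $R$.

For example, $\alpha=6$, $N=15$, $H=7$, $\beta=15$, $c=4$, and $R=10^4$ give the following values.

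| Trigger | Slack in samples |
|---|---|
| Any causal trigger | at least 100 |
| Algorithm 1 | 116 suffices |
| Additive rule, any tuning | at least 25,000 |

The next result shows which limitations of Theorem 1 persist however large the slack is. Appendix B contains the proof.

**Theorem 3** (Limits at equal rates). *For (19), let $\alpha^*=\alpha\ge2$ be an integer, $\beta\ge2H$, and $R>c$. Consider any causal trigger with finite slack.*

1. *If $A=0$, $H>\alpha$, and $H\ge N/2+1$, then Aim 5 fails for all $C$ and $C_0$.*
2. *If $A=1$ and $H\ge2\alpha$, then Aim 5 requires $C\ge H-1$.*
3. *If $A=1$, $H\ge\alpha+2$, and the trigger is deterministic, then Aim 4 requires $c\ge2$.*

Thus the condition $H\le N/2$ in Theorem 1 is exact for even $N\ge2\alpha$. The multiplier $C=2N$ has the right order when $N\ge4\alpha$. For the integrator, no deterministic trigger improves on the limiting peak factor $\kappa=2$.

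## V. Case II: Budgeted Coverage of a Moving Density

Let the demand $\phi_k$ be an exogenous sequence of probability densities on a compact region. A robot configuration $p=(p_l)$ has coverage cost
$$\Phi(p,\phi)=\int\min_l\|q-p_l\|_2^2\,\phi(q)\,dq.$$
At each event, the team replans for the current density. Statement 1 of Theorem 1 applies to the task-aware statistic of [1], without the trigger bound derived there. That statistic also depends on the robots' motion, and we do not claim Assumption 2 for it. For a hindsight guarantee, we use the quadratic Wasserstein distance, $e_i(k)=W_2(\phi_k,\phi_{k_i})$.

**Corollary 2** (Accuracy of the planned objective). *Let Assumption 1 hold and $\beta\le B-1$. For this statistic, Theorem 1 applies with $G=1$ and $\kappa=2$. In particular, let $g=1$ and $z_0=0$, and suppose some benchmark has $\max_{k\le T}r_k^*\le\lambda$ with $\lambda\in[\lambda_{\min},\lambda_{\max}]$. Then, for every configuration $p$ and every $k\le T$ with $k_i\le k<k_{i+1}$,*
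$$\Big|\sqrt{\Phi(p,\phi_k)}-\sqrt{\Phi(p,\phi_{k_i})}\Big|\le2\exp(\eta\beta)\,\lambda.$$

*Proof.* The constants come from Lemma 1(iv). The function $q\mapsto\min_l\|q-p_l\|_2$ is $1$-Lipschitz. Minkowski's inequality under an optimal coupling therefore bounds the left side by $W_2(\phi_k,\phi_{k_i})=r_k$. Now apply Aim 4. ∎

## VI. Conclusion

The budget guarantees of [1] can be kept without a bound on the statistic and combined with guarantees on where the updates fall. Against hindsight schedules of limited burstiness, a slack logarithmic in the range of error levels suffices. On the scalar examples this order is necessary, and the additive rule needs exponentially more. The comparisons concern the trigger statistic. Turning them into bounds on closed-loop cost requires properties of the inner MPC, which we have not studied. A budget shared among asynchronously updating agents also remains open.

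## Appendix A: Benchmarks That Serve Bursts

**Lemma 2.** *Let $H\ge\lceil\alpha^*\rceil+1$ and $n=\lfloor\beta/(\alpha^*-1)\rfloor\ge1$. There is an integer $P$ with the following property. For any family of bursts of $n$ consecutive instants, at distance at least $P$ from each other and from time $0$, some benchmark has an event at every instant of every burst.*

*Proof.* Let $a=\lceil\alpha^*\rceil$. Since $a$ and $a+1$ are coprime, there is $P$ such that every integer at least $P$ is a sum of these two numbers with at least $\beta$ terms equal to $a+1$. Fill the space before each burst with such intervals. After a final burst, if there is one, use intervals of length $a$.

Condition (4) holds if every sum of consecutive terms $\alpha^*-\Delta_l^*$, including the empty sum, is at most $\beta-(\alpha^*-1)$. A burst contributes at most $(n-1)(\alpha^*-1)\le\beta-(\alpha^*-1)$. Each filling interval contributes a nonpositive term, and a complete filling contributes at most $-\beta$. A sum that meets $j\ge1$ bursts includes $j-1$ complete fillings, so the bound holds. ∎

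## Appendix B: Proof of Theorem 3

In Parts 1 and 2, all pulses are positive. A *small* pulse has size $\lambda_{\max}>c\lambda_{\min}$, and a *large* pulse has size $2c\lambda_{\max}$. We concatenate $K$ independent random episodes. Each occupies an interval $(s,s']$ and ends with a large pulse, and the first has $s=0$.

Let $T$ be the final time and $Y$ the number of large pulses that the trigger misses. The benchmark will have exactly $T/\alpha$ events in $(0,T]$, and it continues with period $\alpha$ afterwards. Its residual will never exceed $\lambda_{\max}$, so Aim 5 gives $\mathbb EY\le C_0$. By (2), the trigger has at most $(T+B)/\alpha$ events in $(0,T]$.

*Part 1: long benchmark intervals.* Assume Aim 5 with $C\ge1$, and put $\pi=1/(2C)$. Each episode has a small pulse at $s+H-1$ and then takes one of two forms.

- With probability $\pi$ it is *rare*. A large pulse occurs at $s+H$, followed by $H-\alpha$ large pulses at spacing $\alpha-1$. The benchmark serves only the large pulses.
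- Otherwise it is *common*. A large pulse occurs at $s+2H-1$, followed by $2H-1-2\alpha\ge1$ large pulses at spacing $\alpha-1$. The benchmark serves every pulse.

In either form, the benchmark's intervals are at most $H$ and average exactly $\alpha$. Its slack is at most $2H-1-2\alpha$, so (4) holds with $\beta\ge2H$.

Let $S$ count the small pulses that the trigger serves, and let $S'$ count those served in rare episodes. The decision at $s+H-1$ is made before the form is revealed, so $\mathbb ES'=\pi\,\mathbb ES$.

If the trigger has events at both $s$ and $s+2H-1$ in a common episode, it has another strictly between them, because $2H-1>N$. A missed large pulse exempts at most one episode from this argument. Adding the served large pulses and the $S'$ small ones, the trigger has at least $T/\alpha+S'-2Y$ events. Hence
$$\pi\,\mathbb ES\le B/\alpha+2C_0.$$
The benchmark has one exceedance of $\lambda_{\min}$ per rare episode. Aim 5 at that level gives
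$$K-\mathbb ES\le C\pi K+C_0=K/2+C_0.$$
The two inequalities are incompatible for large $K$.

*Part 2: the multiplier.* Put $\mu=H-1$. Each episode has a small pulse at $s+1$ and, with probability $1/\mu$, another at $s+2$. A large pulse occurs at $s+H+1$, followed by $H+1-2\alpha$ large pulses at spacing $\alpha-1$. The benchmark serves the last small pulse and all large ones. Its intervals are at most $H$, its slack is at most $H-\alpha$, and $\mathbb EX_T^*(\lambda_{\min})=K/\mu$.

In one episode, let $U$ count the trigger's events in $[s+1,s+H]$, and let $V$ count its exceedances of $c\lambda_{\min}$ there. Put $Q=V+\mu(U-1)$.

- If the pulse at $s+1$ is missed, then $V\ge1$, and $V=H$ when $U=0$. Thus $Q\ge1$.
- If it is served, then $Q\ge0$. When the second pulse occurs, either $U\ge2$ or $V=H-1$, so $Q\ge\mu$.

The decision at $s+1$ is independent of the second pulse, so $\mathbb EQ\ge1$. The bound on the number of events gives $\sum(U-1)\le B/\alpha+Y$, where the sum is over episodes. With Aim 5,
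$$K\le\mathbb E\sum Q\le CK/\mu+C_0+\mu(B/\alpha+C_0).$$
Letting $K\to\infty$ gives $C\ge H-1$.

*Part 3: the peak factor.* Suppose $c<2$, and put $\lambda=\lambda_{\max}$ and $y_k=\sum_{j<k}w_j$. Then $e_i(k)=|y_k-y_{k_i}|$. We construct $y$ in $\lambda\mathbb Z$, with $y_k=0$ for $k\le\alpha+1$.

For each positive multiple $s$ of $\alpha+1$, set $y_{s+1}=y_s+\lambda$. Let $v$ be the value of $y$ at the trigger's latest event up to and including $s+1$. There are two cases for the next $\alpha$ values of $y$.

- If $v\ge y_s+\lambda$, alternate between $y_s-\lambda$ and $y_s+\lambda$, in that order. The benchmark updates at $s$.
- If $v\le y_s$, alternate between $y_s+2\lambda$ and $y_s$, in that order. The benchmark updates at $s+1$.

The trigger is deterministic, so this defines a fixed disturbance sequence. The benchmark's intervals lie in $[\alpha,\alpha+2]$, so it satisfies (4), and its residual never exceeds $\lambda$.

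Aim 4 forces the trigger to update at each of these $\alpha$ instants, because the first one missed would leave a residual of at least $2\lambda>c\lambda$. Its long-run average period is then at most $(\alpha+1)/\alpha<\alpha$, which contradicts finite slack. ∎
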